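\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\sgn}{\operatorname{sign}}

\title{Tails of the empirical process of long-range dependent linear sequences when a location or a mixing distribution is estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear sequences whose coefficients are asymptotic to a positive multiple of $k^{-\beta}$, $1/2<\beta<1$, and whose innovations have a smooth density and finite variance. For $\beta>3/4$ and a finite fourth moment, estimating the mean is known to restore the $\sqrt n$ rate of the Kolmogorov-Smirnov statistic. We show that no location estimator restores its sub-Gaussian tails. They are lost beyond the level $n^{2\beta-3/2}$, and this level is exact for normal innovations. A fitted family can satisfy a Dvoretzky-Kiefer-Wolfowitz inequality only if its closure contains every location mixture of the marginal law. The family of these mixtures satisfies the inequality if and only if $\beta>3/4$ and the innovations have a finite moment of order $2/\beta$. Under this moment condition we obtain, for every $\beta$, upper and lower tail bounds for the mixture fit whose exponents agree up to constants.
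\end{abstract}

\noindent{\bf Short title:} Tails of estimated empirical processes and LRD

\section{Introduction and statement of results}

Let $\{\epsilon_j,j\in\Z\}$ be independent copies of a random variable $\epsilon$ with mean zero and finite variance, and let
\begin{equation}\label{model}
X_i=\sum_{k=0}^\infty c_k\epsilon_{i-k},\qquad c_0=1,\qquad c_k\sim k^{-\beta}L_0(k),
\end{equation}
where $\beta\in(1/2,1)$ and $L_0$ is positive and slowly varying. The covariances $\rho_k=\E X_0X_k$ are of order $k^{1-2\beta}L_0^2(k)$, so the sequence is long-range dependent (LRD). We write $F$ and $f$ for the distribution function and the density of $X_1$, and $F_n$ for the empirical distribution function of $X_1,\dots,X_n$. As in \cite{Kulik}, {\it we assume throughout that the first five derivatives of the distribution function $F_\epsilon$ of $\epsilon$ are bounded and integrable.} The same is then true of $F$.

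By the reduction principle of \cite{DT}, \cite{HoHsing} and \cite{Wu}, the leading term of $F_n-F$ is $-f\bar X_n$, where $\bar X_n$ is the sample mean. Kulik \cite{Kulik} showed that this term disappears when a location parameter is estimated. Put
$$
u_n=\Big(\frac1n\sum_{k=0}^n\rho_k^2\Big)^{1/2}.
$$
This is of order $n^{-1/2}$ if $\beta>3/4$, and of order $n^{1-2\beta}L_0^2(n)$ if $\beta<3/4$. In both cases (with $\E\epsilon^4<\infty$, as in \cite{Wu}), his results show that $u_n^{-1}\|F_n-F(\cdot-\bar X_n)\|_\infty$ converges in distribution. Hence, for $\beta>3/4$, the estimated Kolmogorov-Smirnov statistic has the same rate as for independent data. For related limit theorems, which cover normal samples, an unknown scale and regression residuals, see \cite{BG}, \cite{KS} and \cite{LK}.

For independent data one has more than a rate. The Dvoretzky-Kiefer-Wolfowitz (DKW) inequality \cite{DKW}, \cite{Massart} bounds $P(\sqrt n\|F_n-F\|_\infty>x)$ by $2e^{-2x^2}$ for all $n$ and $x$. We ask whether estimation can restore this inequality as well, and how much has to be estimated. For linear sequences without estimation, tail bounds were given by Chen and Wu \cite{CW}. Under polynomial moment assumptions their bounds contain a polynomially decaying term. We do not know of earlier tail bounds for the estimated LRD process.

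By a {\it family} we mean a nonempty set $\cG$ of continuous distribution functions. Closures are taken in the supremum norm. Let
$$
d(F_n,\cG)=\inf_{H\in\cG}\|F_n-H\|_\infty .
$$
A lower bound for $d(F_n,\cG)$ applies to every estimator with values in $\cG$, and an upper bound applies to approximate minimum distance estimators. We say that $\cG$ has the {\it DKW property} if there are $c,C>0$ such that
$$
P(\sqrt n\,d(F_n,\cG)>x)\le Ce^{-cx^2},\qquad n\ge1,\ x>0 .
$$
We shall be concerned mainly with the location family and with its mixtures,
$$
\cL=\{F(\cdot-a):a\in\R\},\qquad
\cM=\{F*\nu:\nu\mbox{ a probability measure}\},
$$
where $F*\nu=\int F(\cdot-y)\nu(dy)$. Both are invariant under translations, so it is no restriction that the mean in (\ref{model}) is zero.

Our first result shows how far the analogy with independent data extends in the setting of \cite{Kulik}.

\begin{thm}\label{thm-loc}
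Let $\beta>3/4$ and $x_n=n^{2\beta-3/2}L_0^{-2}(n)$. There are $c,C>0$ such that the following hold for all large $n$.
\begin{itemize}
\item If $x_n\le x\le c\sqrt n$, then
\begin{equation}\label{loc-low}
P(\sqrt n\,d(F_n,\cL)>x)\ge\exp(-Cxx_n).
\end{equation}
\item If $\epsilon$ is normal, then for all $x>0$,
\begin{equation}\label{loc-up}
P(\sqrt n\,\|F_n-F(\cdot-\bar X_n)\|_\infty>x)\le C\exp(-c\min(x^2,xx_n)).
\end{equation}
\end{itemize}
\end{thm}

Thus no location estimator gives sub-Gaussian tails in the range $x_n\ll x\le c\sqrt n$. The reason is that an LRD sample can drift slowly at a small cost in probability, and a drift turns $F$ into a mixture of its translates. This mechanism is known from the large deviations of the Gaussian free field \cite{BD}; see \cite{GS} for partial sums of LRD moving averages. It suggests estimating the whole mixing distribution.

Let $N(u)=\#\{k\ge0:|c_ku|\ge1\}$ be the number of observations which an innovation of size $u$ moves by at least one unit. Our moment condition is
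\begin{equation}\label{moment}
\E N(\epsilon)^2<\infty .
\end{equation}
It follows from $\E\epsilon^4<\infty$. If $L_0$ is constant, it is equivalent to $\E|\epsilon|^{2/\beta}<\infty$. The next two theorems are the main results of the paper.

\begin{thm}\label{thm-mix}
Let $\beta\in(1/2,1)$ and assume {\rm(\ref{moment})}. There are $c,C,m_0>0$ such that, for integers $m$ and $n$,
\begin{align}
P(d(F_n,\cM)>Cu_m)&\le e^{-n/m}, && 1\le m\le n,\label{mix-up}\\
P(d(F_n,\cM)>cu_m)&\ge ce^{-2n/m}, && m_0\le m\le n.\label{mix-low}
\end{align}
Inequality {\rm(\ref{mix-up})} also holds, with the same $C$, for the empirical distribution function of $\mu_1+X_1,\dots,\mu_n+X_n$, where the $\mu_i$ are arbitrary real numbers.
\end{thm}

The case $m=n$ of (\ref{mix-low}) shows that the rates of \cite{Kulik} cannot be improved even by fitting an arbitrary mixing distribution. The gain is in the tails, which become exponential although $\epsilon$ need have only polynomial moments.

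\begin{thm}\label{thm-dkw}
Let $\beta\in(1/2,1)$. If a family has the DKW property, then its closure contains $\cM$. Moreover, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $\sum_k\rho_k^2<\infty$ and $\E N(\epsilon)^2<\infty$;
\item[\rm(b)] $\cM$ has the DKW property;
\item[\rm(c)] there is a smallest closed family with the DKW property.
\end{itemize}
In particular, under {\rm(a)}, a family has the DKW property if and only if its closure contains $\cM$.
\end{thm}

\begin{ex}
Let $X_i$ be a FARIMA$(0,d_0,0)$ sequence with $0<d_0<1/2$, so that $\beta=1-d_0$, and let $\epsilon$ have Student's law with $\alpha>2$ degrees of freedom. Then $\cM$ has the DKW property exactly when $d_0<1/4$ and $\alpha(1-d_0)>2$. Three degrees of freedom suffice for all $d_0<1/4$. The location-scale family of $F$ never has the property, because its closure does not contain the equal mixture of two distant translates of $F$.
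\end{ex}

For constant $L_0$, Theorem \ref{thm-mix} takes the following explicit form.

\begin{cor}\label{cor}
Let $L_0$ be constant and $\E|\epsilon|^{2/\beta}<\infty$. Put
$$
I_\beta(t)=\begin{cases}t^2,&\beta>3/4,\\ t^2/\log(1/t),&\beta=3/4,\\ t^{1/(2\beta-1)},&\beta<3/4.\end{cases}
$$
There are $c,C,t_0,n_0>0$ such that, for $n\ge n_0$ and $0<t\le t_0$,
$$
c\exp(-CnI_\beta(t))\le P(d(F_n,\cM)>t)\le C\exp(-cnI_\beta(t)).
$$
\end{cor}

Under (a), the test which rejects when $d(F_n,\cM)>C\sqrt{\log(e/\alpha)/n}$ has level $\alpha$ for all $n$ and $\alpha\in(0,1)$, also in the presence of an arbitrary trend. It is consistent against every stationary ergodic alternative whose marginal law lies outside the closure of $\cM$. The constant depends on the model, and we do not compute it.

The proof of (\ref{mix-up}) has two steps. The first is a reduction principle which is uniform over all trends. Its linear term is no longer a translation, and we absorb it into the mixing distribution by duality. For this we use Glaeser's inequality for nonnegative functions \cite{Glaeser}, with a refinement in the spirit of \cite{FP}. The dual problem resembles the offset complexities of \cite{LRS}. The second step uses the convexity of $\cM$ to turn a moment bound into an exponential one. It is a stopping-time argument of John-Nirenberg type \cite{JN}, combined with a Peierls-type count. The lower bounds come from changes of measure.

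Below, $c$ and $C$ are positive constants whose values may change. Unless stated otherwise, they depend only on the coefficients and on $F_\epsilon$. We write $\iota=\sqrt{-1}$, $\|\cdot\|_q$ for the $L^q$ norm, $|\cdot|$ for the Euclidean norm or the size of a set, and $\hat H$ for the characteristic function of $H$.

\section{Proofs}

Put $c_k=0$ for $k<0$, and
$$
r_l=\sum_k|c_kc_{k+l}|,\quad v_m=\sum_{k\ge m}c_k^2,\quad s_m=mu_m,\quad b_n=n^{2\beta-1}L_0^{-2}(n)\sim\frac1{nc_n^2}.
$$
By regular variation, each of $r_l$, $\rho_l$ and $v_l$ is of exact order $1/b_l$ as $l\to\infty$. Consequently,
\begin{equation}\label{rv}
m+m^2v_m^2+\sum_{|j|,|l|\le m}r_{j-l}^2\le Cs_m^2,\qquad u_n\le Cu_m\quad(m\le n),
\end{equation}
and $\sum_{l=0}^nr_l\le Cn/b_n$. Also, $s_m/\sqrt m$ is nondecreasing. The function $N$ is regularly varying with index $1/\beta$, and Karamata's theorem gives
\begin{equation}\label{karamata}
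\sum_k\min(c_k^2u^2,|c_ku|)\le C(1+N(u)).
\end{equation}

We first bound the martingale part of the empirical process.

\begin{lem}\label{lem-mart}
Let $(\cF_i)$ be a filtration and let $\xi_i$ be $\cF_{i-1}$-measurable. Let $\eta_i$ be $\cF_i$-measurable and independent of $\cF_{i-1}$, with a distribution function $\Psi$ which has a bounded density and a finite mean. Then, with $C$ depending only on $\Psi$,
$$
\Big\|\sup_x\Big|\sum_{i=1}^n\big(1_{\{\xi_i+\eta_i\le x\}}-\Psi(x-\xi_i)\big)\Big|\Big\|_q\le C\sqrt{qn},\qquad q\ge2 .
$$
\end{lem}

\begin{proof}
The supremum is at most $n$, so we may assume $4\le q\le n$. For martingale differences $d_i$ we have, with an absolute constant \cite[Theorem 4.1]{Pinelis},
$$
\Big\|\sum d_i\Big\|_q\le C\sqrt q\,\Big\|\Big(\sum\E(d_i^2|\cF_{i-1})\Big)^{1/2}\Big\|_q+Cq\,\big\|\max|d_i|\big\|_q .
$$
Let $d_i(A)$ be the conditionally centered indicator of $\{\xi_i+\eta_i\in A\}$, let $w_i(A)$ be its conditional variance, and let $M(A)=\sum_id_i(A)$. Suppose that, for a countable collection of sets $A$, we have $w_i(A)\le\delta\le1$ and $\sum_Aw_i(A)\le C$. Since $|d_i(A)|\le1$,
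$$
\E\sum_A|M(A)|^q\le C^q\big(q^{q/2}(n\delta)^{q/2-1}n+q^qn\big).
$$
Hence $\|\sup_A|M(A)|\|_q\le C(\delta^{1/4}\sqrt{qn}+qn^{1/q})$.

Apply this to the half-lines $(-\infty,l]$, $l\in\Z$, with $\delta=1$. Apply it also to the dyadic intervals of length $2^{-k}$, with $\delta=\min(1,C2^{-k})$, for $1\le k\le k_0=\lceil\log_2(n/q)\rceil$. It follows that the supremum over $x\in2^{-k_0}\Z$ has norm at most
$$
C\sqrt{qn}+C(k_0+1)q(n/q)^{1/4}\le C\sqrt{qn}.
$$
By monotonicity, passing to all $x$ adds at most $Cn2^{-k_0}\le Cq$.
\end{proof}

Let $\HH$ be the Sobolev space with $\|h\|_\HH^2=\int(h^2+h'^2)$, so that $\|h\|_\infty\le\|h\|_\HH$. Put $\Phi(y)=F_\epsilon(\cdot-y)$. The map $y\mapsto\Phi(y)-\Phi(0)$ takes values in $\HH$ and has three bounded derivatives. Moreover,
\begin{equation}\label{Phi}
\E\Phi(y+X_i-\epsilon_i)=F(\cdot-y),\qquad \E\Phi'(y+X_i-\epsilon_i)=-f(\cdot-y).
\end{equation}

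For the lower bounds, let $\varphi$ be the characteristic function of $\epsilon$, so that $\hat F(\omega)=\prod_k\varphi(c_k\omega)$. Fix $\omega_0>0$ such that $|\hat F|\ge1/2$ on $[-\omega_0,\omega_0]$. A further smallness condition on $\omega_0$ appears in Section \ref{sec-low}. Let $\tau$ be a smooth even probability density supported in $\{\omega_0/2\le|\omega|\le\omega_0\}$, and define the real functionals
$$
\Lambda_1(H)=\int\Big(\frac{\hat H}{\hat F}-1\Big)\tau\,d\omega,\qquad
\Lambda_2(H)=\int\Big(1-\frac{|\hat H|^2}{|\hat F|^2}\Big)\tau\,d\omega .
$$
We have $\Lambda_1(H)=\int g_1dH-1$ and $\Lambda_2(H)=1-\iint g_2(x-y)dH(x)dH(y)$, where $g_1$ and $g_2$ are Fourier transforms of compactly supported $C^2$ functions. Their derivatives are bounded and integrable, so both functionals are Lipschitz in the supremum norm. Since $\Lambda_1\le0$ on $\cM$ and $\Lambda_2=0$ on $\cL$,
\begin{equation}\label{witness}
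d(F_n,\cM)\ge c\Lambda_1(F_n),\qquad d(F_n,\cL)\ge c\Lambda_2(F_n).
\end{equation}

Let $\psi(u)=\sgn(u-a_0)$, where $a_0$ is a median of $\epsilon$. The variables $\psi_j=\psi(\epsilon_j)$ are independent symmetric signs. With $\kappa=\E\epsilon\psi(\epsilon)=\E|\epsilon-a_0|>0$, we have
\begin{equation}\label{psi}
\E\psi(\epsilon)e^{\iota t\epsilon}=\iota\kappa t+O(t^2).
\end{equation}

\begin{lem}\label{lem-tilt}
Let $|\theta_j|\le\theta\le1$ and $dQ=\prod_{j=1}^n(1+\theta_j\psi_j)\,dP$. Let $\nu_n$ be the empirical law of the numbers $y_i=\kappa\sum_{j=1}^n\theta_jc_{i-j}$, $1\le i\le n$. Then $P(A)\ge Q(A)^2e^{-n\theta^2}$ for every event $A$. Uniformly in $\omega$,
\begin{align*}
\E_Q\hat F_n(\omega)&=\hat F(\omega)\hat\nu_n(\omega)+O(\omega^2\theta),\\
\E_Q|\hat F_n(\omega)|^2&=|\hat F(\omega)\hat\nu_n(\omega)|^2+O(\omega^2(\theta+1/b_n)).
\end{align*}
\end{lem}

\begin{proof}
The first claim follows from the Cauchy-Schwarz inequality, since $\E(dQ/dP)^2=\prod(1+\theta_j^2)$. By (\ref{psi}),
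$$
\E_Qe^{\iota t\epsilon_j}=e^{\iota\kappa\theta_jt}\varphi(t)+O(\theta t^2).
$$
Also, $|\varphi(t-t')-\varphi(t)\varphi(-t')|\le|tt'|\E\epsilon^2$, because the difference is a covariance. Telescoping the products over $j$, we obtain
\begin{align*}
\E_Qe^{\iota\omega X_i}&=e^{\iota\omega y_i}\hat F(\omega)+O(\omega^2\theta),\\
\E_Qe^{\iota\omega(X_i-X_l)}&=e^{\iota\omega(y_i-y_l)}|\hat F(\omega)|^2+O(\omega^2(\theta+r_{i-l})).
\end{align*}
It remains to average over $i$ and $l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-loc}}

Note that $x_n=b_n/\sqrt n$. Let $t=Kx/\sqrt n$, where $K$ is a large constant, and apply Lemma \ref{lem-tilt} with $\theta_j=\theta=\sqrt t/(nc_n)$. Uniformly in $i\le n$,
$$
y_i=\kappa\sqrt t\,\Big(\frac{(i/n)^{1-\beta}}{1-\beta}+o(1)\Big).
$$
Hence, if $t$ is below a small constant, then on the support of $\tau$,
$$
1-|\hat\nu_n(\omega)|^2=n^{-2}\sum_{i,l}\big(1-\cos\omega(y_i-y_l)\big)\ge ct .
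$$
Since $x\ge x_n$, we have $\theta\le2t/\sqrt K$ and $1/b_n\le t/(Kx_n^2)$. Thus $\E_Q\Lambda_2(F_n)\ge2c't$ for large $K$, with $c'>0$ independent of $K$. As $\Lambda_2\le1$, this gives $Q(\Lambda_2(F_n)>c't)\ge c't$. By (\ref{witness}), for $K$ large enough,
$$
P(\sqrt n\,d(F_n,\cL)>x)\ge(c't)^2e^{-n\theta^2}\ge(c't)^2e^{-2Kxx_n}.
$$
Since $xx_n\ge x_n^2\gg\log n$, the factor $(c't)^2$ can be absorbed into the exponential. This proves (\ref{loc-low}).

Now let $\epsilon$ be normal. Put $\xi_i=X_i-\epsilon_i$, $\Theta(y)=\Phi(y)-F+yf$ and $R=\sum_{i\le n}\Theta(\xi_i)$. By Taylor's formula, uniformly on $\R$,
$$
n(F_n-F(\cdot-\bar X_n))=\Big(nF_n-\sum_{i\le n}\Phi(\xi_i)\Big)+f\sum_{i\le n}\epsilon_i+O(n\bar X_n^2)+R .
$$
By Lemma \ref{lem-mart} and normality, the suprema of the first three terms have $L^q$ norms at most $C(\sqrt{qn}+qn/b_n)$ for $q\ge2$.

To bound $R$, write $(\xi_1,\dots,\xi_n)=\Sigma^{1/2}Z$ with $Z$ standard normal. Then $|\Sigma_{il}|\le Cr_{i-l}$ and $\|\Sigma\|_{\rm op}\le Cn/b_n$. By (\ref{Phi}), both $\Theta(\xi_i)$ and $\Theta'(\xi_i)$ are centered. The Maurey-Pisier inequality \cite[Theorem 2.2]{Pisier} bounds the $L^q(\HH)$ norm of a smooth centered function $R(Z)$ by $\pi/2$ times that of $\sum_j\partial_jR(Z)Z_j'$, where $Z'$ is an independent copy of $Z$. The latter norm is at most $C\sqrt q\|V\|_q$, where
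$$
V^2=\sum_j\|\partial_jR\|_\HH^2=\sum_{i,l}\Sigma_{il}\langle\Theta'(\xi_i),\Theta'(\xi_l)\rangle_\HH .
$$
The Hermite expansion of $\Theta'$ has no constant term, so $\E V^2\le C\sum\Sigma_{il}^2\le Cn$. Further, $V$ is the norm of $\Sigma^{1/2}(\Theta'(\xi_i))_{i\le n}$ in $\HH^n$, and so it is a Lipschitz function of $Z$ with constant $C\|\Sigma\|_{\rm op}$. Gaussian concentration gives $\|V\|_q\le C(\sqrt n+\sqrt q\,n/b_n)$.

Altogether, the statistic in (\ref{loc-up}) has $L^q$ norm at most $C(\sqrt q+q/x_n)$ for all $q\ge2$. Markov's inequality yields (\ref{loc-up}).\qed

\subsection{Proof of Theorem \ref{thm-mix}: the upper bound}

For real numbers $z_1,\dots,z_m$, let
$$
\Delta(z_1,\dots,z_m)=\inf_\nu\Big\|\sum_{i=1}^m1_{\{z_i\le\cdot\}}-F*\nu\Big\|_\infty ,
$$
where $\nu$ runs over positive measures of mass $m$. Then $\Delta\le m$, and $\Delta(X_1,\dots,X_n)=n\,d(F_n,\cM)$. Since measures can be added, $\Delta$ is subadditive when the sample is split into parts.

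\begin{lem}\label{lem-gl}
Let $G\ge0$ be a $C^3$ function on $\R$ and let $I$ be an interval of length $w\le1$. Suppose that $|G'|+|G''|+|G'''|\le\gamma$ within distance $1$ of $I$. Then $G'^2\le2\gamma G$ on $I$, and there is an affine function $\ell$ such that $(G'-\ell)^2\le11\gamma wG$ on $I$.
\end{lem}

\begin{proof}
We may take $\gamma=1$ and $I$ closed. The first claim follows from $0\le G(y-G'(y))\le G(y)-G'(y)^2/2$.

Let $a$ minimize $G$ on $I$. Suppose that $G(a)\ge w^3$ or $G''(a)\ge2w$. Then $G(y)\ge w(y-a)^2/2$ on $I$; in the second case we use that $G''\ge w$ and $G'(a)(y-a)\ge0$ there. With $\ell(y)=G'(a)+G''(a)(y-a)$ we get $(G'-\ell)^2\le(y-a)^4/4\le wG$.

In the remaining case, $G''\le4w$ within distance $w$ of $I$. Since $G\ge0$,
$$
h|G'(y)|\le G(y)+2wh^2,\qquad y\in I,\ 0\le h\le w .
$$
Taking $y=a$ and $h=w$ gives $|G'(a)|\le3w^2$, whence $G\le6w^3$ on $I$. We may therefore take $h=(G(y)/6w)^{1/2}$, which gives $G'(y)^2\le11wG(y)$. (At a zero of $G$ both sides vanish.) Thus $\ell=0$ will do.
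\end{proof}

Fix $y_1,\dots,y_m\in\R$. For a half-open dyadic interval $I$, let $\Pi_I$ be the orthogonal projection of $\R^m$ onto the space of vectors $(\ell(y_i)1_{\{y_i\in I\}})_{i\le m}$ with $\ell$ affine. For $S\in\R^m$ put
$$
\Xi(S)=\sum_{k\ge0}2^{-k/4}\Big(\sum_{|I|=2^{-k}}|\Pi_IS|^4\Big)^{1/4}.
$$
The next lemma shows that a linear term can be absorbed into the mixing distribution at a quadratic cost.

\begin{lem}\label{lem-abs}
Let $U=\sum_{i=1}^m(F(\cdot-y_i)-S_if(\cdot-y_i))$. Then
$$
\inf_\nu\|U-F*\nu\|_\infty\le C\,\Xi(S)^2,
$$
where $\nu$ runs over positive measures of mass $m$.
\end{lem}

\begin{proof}
The functions $F*\nu-U$ form a convex subset of $C_0(\R)$. By the Hahn-Banach theorem, its distance from zero is the supremum of $\inf_\nu\int(F*\nu-U)d\pi$ over signed measures $\pi$ of total variation at most one. Fix such a $\pi$, and put $G_0(y)=\int F(x-y)\pi(dx)$ and $G=G_0-\inf G_0\ge0$. Then
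$$
\inf_\nu\int(F*\nu-U)d\pi=-\langle g,S\rangle-\Gamma,\qquad g=(G'(y_i))_{i\le m},\quad\Gamma=\sum_iG(y_i).
$$
It suffices to prove that $|\langle g,S\rangle|\le C\,\Xi(S)\sqrt\Gamma$.

For a dyadic interval $J$ of length one, let $\gamma_J$ be the supremum of $|G'|+|G''|+|G'''|$ within distance $1$ of $J$. Then
$$
\sum_J\gamma_J\le C\sum_{k=1}^4\int|G^{(k)}|\le C\sum_{k=1}^4\int|F^{(k)}|\le C .
$$
Let $\Pi_k=\sum_{|I|=2^{-k}}\Pi_I$ and $\Pi_{-1}=0$. These projections increase with $k$, and $\Pi_kg=g$ once the distinct $y_i$ lie in distinct intervals. Therefore
\begin{equation}\label{chain}
\langle g,S\rangle=\sum_{k\ge0}\ \sum_{|I|=2^{-k}}\langle g-\Pi_{k-1}g,\Pi_IS\rangle .
\end{equation}
Let $I\subset J$ have length $2^{-k}$. Let $I^*$ be its parent, with $I^*=I$ if $k=0$, and put $\Gamma_I=\sum_{y_i\in I^*}G(y_i)$. By Lemma \ref{lem-gl} on $I^*$, the restriction of $g-\Pi_{k-1}g$ to $\{i:y_i\in I\}$ has squared norm at most $C\gamma_J2^{-k}\Gamma_I$. By H\"older's inequality with exponents $4,2,4$, the inner sum in (\ref{chain}) is at most
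$$
C\Big(2^{-k}\sum_J\gamma_J^2\Big)^{1/4}(2\Gamma)^{1/2}\Big(\sum_{|I|=2^{-k}}|\Pi_IS|^4\Big)^{1/4}
$$
in absolute value. Summing over $k$ finishes the proof.
\end{proof}

We can now prove the reduction principle which is uniform over trends.

\begin{lem}\label{lem-block}
Assume {\rm(\ref{moment})}, and let $X_i^{(m)}=\sum_{j>-m}c_{i-j}\epsilon_j$. For all $m\ge1$ and $y\in\R^m$,
$$
\E\,\Delta(y_1+X_1^{(m)},\dots,y_m+X_m^{(m)})^2\le Cs_m^2 .
$$
\end{lem}

\begin{proof}
Let $a_{ij}=c_{i-j}1_{\{-m<j<i\}}$, $\xi_i=\sum_ja_{ij}\epsilon_j$ and $T=\sum_{i=1}^m\Phi(y_i+\xi_i)$. By Lemma \ref{lem-mart}, replacing the sum of indicators in $\Delta$ by $T$ costs at most $C\sqrt m$ in $L^2$. Put
$$
\chi(u)=\max(-1,\min(u,1)),\quad\zeta_{ij}=\chi(a_{ij}\epsilon_j)-\E\chi(a_{ij}\epsilon_j),\quad S_i=\sum_j\zeta_{ij},
$$
and let $U$ be as in Lemma \ref{lem-abs}. By that lemma, it is enough to show that
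\begin{equation}\label{two}
\E\|T-U\|_\HH^2\le Cs_m^2,\qquad\E\,\Xi(S)^4\le Cs_m^2 .
\end{equation}

Write $T=\E T+\sum_jT_j+R$, where $T_j=\E(T|\epsilon_j)-\E T$. Then
$$
T-U=\Big(\E T-\sum_iF(\cdot-y_i)\Big)+\sum_j\Big(T_j+\sum_i\zeta_{ij}f(\cdot-y_i)\Big)+R .
$$
The variable $X_i-\epsilon_i$ is the sum of $\xi_i$ and an independent centered variable of variance at most $Cv_m$. By (\ref{Phi}) and Taylor's formula, the first term has norm at most $Cmv_m$.

For the second term, let $\Phi_{ij}(u)=\E\Phi(y_i+\xi_i-a_{ij}\epsilon_j+u)$, so that $T_j$ is the centered version of $\sum_i\Phi_{ij}(a_{ij}\epsilon_j)$. Taylor's formula gives
\begin{align*}
\|\Phi_{ij}(u)-\Phi_{ij}(0)-\chi(u)\Phi_{ij}'(0)\|_\HH&\le C\min(u^2,|u|),\\
\|\Phi_{ij}'(0)+f(\cdot-y_i)\|_\HH&\le C(a_{ij}^2+v_m).
\end{align*}
Note that $\sum_i|a_{ij}|\le C\sqrt m$. By (\ref{karamata}), the $j$th summand is the centered version of a function of $\epsilon_j$ whose norm is at most
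$$
C(1+N(\epsilon_j))+C|\epsilon_j|(1+\sqrt m\,v_m).
$$
There are fewer than $2m$ summands, and they are independent. Their sum therefore has second moment at most $C(m+m^2v_m^2)$.

The remainder $R$ consists of the Hoeffding components of $T$ of order at least two. Let $D_j$ be the identity minus the expectation over $\epsilon_j$. By orthogonality of the components and boundedness of $\Phi''$,
$$
\E\|R\|_\HH^2\le\sum_{j<l}\E\|D_jD_lT\|_\HH^2\le C\sum_{j<l}\Big(\sum_i|a_{ij}a_{il}|\Big)^2\le C\sum_{|j|,|l|\le m}r_{j-l}^2 .
$$
In view of (\ref{rv}), the first bound in (\ref{two}) follows.

For the second bound, fix $k$. The ranges of the $\Pi_I$ with $|I|=2^{-k}$ are mutually orthogonal and have dimension at most two. Choose an orthonormal basis of each, and let $e$ run over all these basis vectors. The vector $S$ is the sum of the independent centered vectors $\zeta_j=(\zeta_{ij})_{i\le m}$, and its covariance matrix $\Sigma$ satisfies $|\Sigma_{il}|\le Cr_{i-l}$. Thus
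$$
\sum_e\E\langle e,S\rangle^4\le3\sum_e\langle e,\Sigma e\rangle^2+\sum_j\sum_e\E\langle e,\zeta_j\rangle^4\le3\sum_{i,l}\Sigma_{il}^2+\sum_j\E|\zeta_j|^4 .
$$
Since $\chi(u)^2\le\min(u^2,|u|)$, (\ref{karamata}) and (\ref{moment}) give $\E|\zeta_j|^4\le C$. Hence $\E\sum_{|I|=2^{-k}}|\Pi_IS|^4\le Cs_m^2$, uniformly in $k$. Minkowski's inequality completes the proof.
\end{proof}

We now prove (\ref{mix-up}) for the sample $\mu_i+X_i$. We may assume that $m=2^h$, since rounding $m$ down to a power of two at most doubles $u_m$. Let $p=\lceil n/m\rceil$, and let $\ell_k=m2^{-k}$ for $0\le k\le h$. A {\it block of level $k$} is a nonempty set
$$
B=(j\ell_k,(j+1)\ell_k]\cap\{1,\dots,n\},\qquad j\ge0 .
$$
Write $\Delta_B=\Delta((\mu_i+X_i)_{i\in B})$, and call $B$ {\it bad} if $\Delta_B>Ks_{\ell_k}$.

Given the innovations up to time $j\ell_k-|B|$, their contribution to the observations in $B$ is a deterministic trend. By Lemma \ref{lem-block},
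$$
P\big(B\mbox{ is bad}\,\big|\,\epsilon_l,\ l\le(j-1)\ell_k\big)\le C/K^2 .
$$
Put $\delta=2^{-12}e^{-3}$. Choose $K$ so that $C/K^2\le\delta^2$ and $Ks_1\ge1$. Then no block of level $h$ is bad. Among any $q$ blocks of one level, at least $q/2$ have indices $j$ of the same parity. By successive conditioning,
\begin{equation}\label{peierls}
P(q\mbox{ given blocks of one level are all bad})\le\delta^q .
\end{equation}

Let $\cA_k$ be the set of bad blocks of level $k$ all of whose ancestors are bad. Start from the $p$ blocks of level $0$, and keep subdividing each bad block into its children, of which there are at most two. This ends in a partition of $\{1,\dots,n\}$ into blocks which are not bad. Since $\Delta$ is subadditive and $s_{\ell_k}\le2^{-k/2}s_m$,
$$
\Delta_{\{1,\dots,n\}}\le Ks_m\Big(p+2\sum_k2^{-k/2}|\cA_k|\Big).
$$
Put $n_k=2^{k/4}p$. If $|\cA_k|\le n_k$ for all $k$, then the right-hand side is at most $Cps_m\le2Cnu_m$, as required.

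Otherwise there is a first $k$ with $|\cA_k|>n_k$, and $k\ge1$. Each $\cA_{l+1}$ consists of children of members of $\cA_l$. For a given $k$, the number of possible sequences $(\cA_0,\dots,\cA_k)$ is therefore at most
$$
2^p\prod_{l<k}2^{2n_l}\le2^{12n_k}.
$$
By (\ref{peierls}), applied at level $k$, each sequence has probability at most $\delta^{n_k}$. The exceptional event thus has probability at most $\sum_{k\ge1}e^{-3n_k}\le e^{-p}\le e^{-n/m}$.\qed

\subsection{Proof of Theorem \ref{thm-mix}: the lower bound}\label{sec-low}

We change the measure so that the sample becomes less dispersed than any member of $\cM$. By (\ref{rv}), it suffices to consider $m\le n/2$. Let $p=\lfloor n/m\rfloor-1\ge n/(3m)$, and let $B$ run over the $p$ consecutive blocks of length $m$ which make up $\{1,\dots,pm\}$. Put
$$
q_{jl}=\sum_{i=1}^nc_{i-j}c_{i-l},\qquad Y_B=\sum_{j,l\in B,\ j<l}q_{jl}\psi_j\psi_l .
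$$
For $j<l$ in $B$ we have $q_{jl}=\sum_{k=0}^{n-l}c_kc_{k+l-j}$ and $n-l>l-j$. Only finitely many $c_k$ with $k\ge0$ are nonpositive, and $kc_k\to\infty$. Hence there is a constant $k_1$ such that $q_{jl}\ge c(l-j)c_{l-j}^2\ge c\rho_{l-j}>0$ whenever $l-j\ge k_1$. For large $m$ it follows that
$$
\E Y_B^2\ge c\sum_{k_1\le k<m}(m-k)\rho_k^2\ge cs_m^2 .
$$
A quadratic form $Y$ in independent signs satisfies $\|Y\|_4\le3\|Y\|_2$ \cite{Bonami}. By H\"older's inequality, $\E|Y_B|\ge\|Y_B\|_2/9\ge cs_m$.

Define
$$
L_B=1-\tfrac12(\sgn Y_B-\E\sgn Y_B),\qquad dQ=\prod_BL_B\,dP .
$$
Then $Q$ is a probability measure and $dQ/dP\le2^p$. As $L_B$ is an even function of the signs, its Walsh expansion has no linear terms:
$$
L_B=1+\sum_{A\subset B,\ |A|\ge2}\lambda_A\prod_{j\in A}\psi_j .
$$
Here $\sum_{A\subset B}\lambda_A^2\le1$, and
\begin{equation}\label{corr}
\sum_{j,l\in B,\ j<l}\lambda_{\{j,l\}}q_{jl}=\E L_BY_B=-\tfrac12\E|Y_B| .
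\end{equation}

Let $|\omega|\le\omega_0$. By (\ref{psi}),
$$
z_{ij}:=\frac{\E\psi(\epsilon)e^{\iota\omega c_{i-j}\epsilon}}{\varphi(\omega c_{i-j})}=\iota\kappa\omega c_{i-j}(1+O(|\omega|)).
$$
By independence,
$$
\frac{\E_Qe^{\iota\omega X_i}}{\hat F(\omega)}=\prod_B(1+U_{iB}),\qquad U_{iB}=\sum_{A\subset B,\ |A|\ge2}\lambda_A\prod_{j\in A}z_{ij}.
$$
For each $k\ge2$, the Cauchy-Schwarz inequality and (\ref{rv}) give
\begin{align*}
\Big(\sum_{A\subset B,\,|A|=k}|\lambda_A|\sum_{i=1}^n\prod_{j\in A}|c_{i-j}|\Big)^2
&\le\sum_{i,i'}\Big(\sum_{j\in B}|c_{i-j}c_{i'-j}|\Big)^k\\
&\le r_0^{k-2}\sum_{j,l\in B}r_{j-l}^2\le C^ks_m^2 .
\end{align*}
Together with (\ref{corr}), this shows that for small $\omega_0$,
$$
\sum_{i=1}^n|U_{iB}|\le C\omega^2s_m,\qquad\sum_{i=1}^nU_{iB}=\tfrac12\kappa^2\omega^2\E|Y_B|+O(|\omega|^3s_m).
$$
The constants here do not depend on $\omega_0$. We also have
$$
|U_{iB}|\le\sum_{k\ge2}\Big(\sum_{j\in B}|z_{ij}|^2\Big)^{k/2}\le C\omega^2\sum_{j\in B}c_{i-j}^2 .
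$$
Thus $\sum_B|U_{iB}|\le C\omega^2$, and
$$
\sum_{i=1}^n\Big|\prod_B(1+U_{iB})-1-\sum_BU_{iB}\Big|\le C\omega^2\sum_{i,B}|U_{iB}|\le C\omega^4ps_m .
$$
Fix $\omega_0$ so small that the terms of order $\omega^2$ dominate, and integrate against $\tau$. We obtain $n\E_Q\Lambda_1(F_n)\ge cps_m$.

Write $D=d(F_n,\cM)$. By (\ref{witness}), $\E_QD\ge2c'u_m$ for some $c'>0$. Lemma \ref{lem-block}, applied conditionally on $\epsilon_j$, $j\le-n$, gives $\E D^2\le Cu_n^2\le Cu_m^2$. Therefore
$$
c'u_m\le\E_QD1_{\{D>c'u_m\}}\le C2^pu_m\,P(D>c'u_m)^{1/2}.
$$
Hence $P(D>c'u_m)\ge c4^{-p}$, which implies (\ref{mix-low}).\qed

\subsection{Proof of Corollary \ref{cor}}

In the three cases, $u_m$ is of exact order $m^{-1/2}$, $(m^{-1}\log m)^{1/2}$ and $m^{1-2\beta}$, respectively. For the upper bound, use (\ref{mix-up}) with $m=\lceil K/I_\beta(t)\rceil$, where $K$ is so large that $Cu_m\le t$ for all small $t$. If this $m$ exceeds $n$, then $nI_\beta(t)\le K$ and the bound is trivial. For the lower bound, use (\ref{mix-low}) with $m=\min(n,\lfloor1/(KI_\beta(t))\rfloor)$. If $K$ and $n$ are large and $t$ is small, then $cu_m\ge t$ and $m\ge m_0$.\qed

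\subsection{Proof of Theorem \ref{thm-dkw}}

{\it Every mixture is needed.} We show that for each probability measure $\nu$ and each $\delta>0$ there is $C=C(\nu,\delta)$ such that, for large $n$,
\begin{equation}\label{cheap}
P(\|F_n-F*\nu\|_\infty<\delta)\ge e^{-Cb_n}.
\end{equation}
If $F*\nu$ is at distance $2\delta>0$ from $\cG$, then (\ref{cheap}) gives $P(d(F_n,\cG)>\delta)\ge e^{-Cb_n}$. Since $b_n=o(n)$, this excludes the DKW property.

Polynomials which vanish at $0$ are dense in measure on $(0,1)$, and weak convergence of $\nu$ implies uniform convergence of $F*\nu$. We may thus assume that $\nu$ is the image of the uniform law under such a polynomial $h$. By the beta integral,
$$
h(t)=\int_0^t(t-s)^{-\beta}\vartheta(s)\,ds,
$$
where $\vartheta$ is a linear combination of the continuous functions $s^{k-1+\beta}$, $k\ge1$. Apply Lemma \ref{lem-tilt} with $\theta_j=\vartheta(j/n)/(\kappa nc_n)$ and $\theta=\max|\theta_j|$. Then $\theta\to0$ and $n\theta^2\le Cb_n$. By regular variation, $y_i-h(i/n)\to0$ uniformly in $i\le n$, so $\nu_n\to\nu$ weakly. The lemma gives
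$$
\E_Q|\hat F_n(\omega)-\hat F(\omega)\hat\nu_n(\omega)|^2\le C\omega^2(\theta+1/b_n).
$$
By Esseen's smoothing inequality, for every $K>0$,
$$
\E_Q\|F_n-F*\nu_n\|_\infty\le CK(\theta+1/b_n)^{1/2}+C/K .
$$
So the $Q$-probability of the event in (\ref{cheap}) tends to one, and (\ref{cheap}) follows from the first claim of the lemma.

\medskip
{\it {\rm(a)} implies {\rm(b)}.} Under (a) we have $u_m\le Cm^{-1/2}$. Taking $m=\lfloor n/x^2\rfloor$ in (\ref{mix-up}) gives $P(\sqrt n\,d(F_n,\cM)>Cx)\le e^{-x^2}$ for $1\le x\le\sqrt n$. This suffices, since $d(F_n,\cM)\le1$.

\medskip
{\it {\rm(b)} implies {\rm(a)}.} Let $h$ be a bounded function with $\E h(\epsilon)=\E\epsilon h(\epsilon)=0$, and let $\theta>0$ be small. Let $\tilde X_i$ be the sequence (\ref{model}) with the centered innovation law $(1+\theta h)dF_\epsilon$, and let $\tilde F$ be its marginal law. Put $dQ_n=\prod_{j=1}^n(1+\theta h(\epsilon_j))\,dP$.

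Under $Q_n$, the two sequences can be coupled so that they share the innovations with indices $1,\dots,n$. Then $\E(X_i-\tilde X_i)^2\le Cv_i$ for $i\le n$. Since $g_1$ is bounded and Lipschitz, the ergodic theorem shows that $\Lambda_1(F_n)\to\Lambda_1(\tilde F)$ in $Q_n$-probability. If $\Lambda_1(\tilde F)>0$, then the Cauchy-Schwarz inequality, (\ref{witness}) and (b) give
$$
1-o(1)=Q_n\big(\Lambda_1(F_n)>\Lambda_1(\tilde F)/2\big)^2\le C\exp\big(n\theta^2\|h(\epsilon)\|_2^2-cn\Lambda_1(\tilde F)^2\big).
$$
Thus in all cases $\Lambda_1(\tilde F)\le C\theta\|h(\epsilon)\|_2$, with $C$ independent of $h$ and $\theta$.

The characteristic function of $\tilde F$, divided by $\hat F(\omega)$, equals
$$
\prod_k\big(1+\theta\,\E h(\epsilon)e_k(\omega,\epsilon)\big),\qquad e_k(\omega,u)=\frac{e^{\iota c_k\omega u}-1-\iota c_k\omega u}{\varphi(c_k\omega)} .
$$
On the support of $\tau$ we have $\sum_k|e_k(\omega,u)|\le Cu^2$. Put $\Upsilon(u)=\sum_k\int e_k(\omega,u)\tau(\omega)d\omega$. This function is real, and $\Upsilon(\epsilon)$ is integrable. Letting $\theta\to0$, we obtain
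$$
\E h(\epsilon)\Upsilon(\epsilon)\le C\|h(\epsilon)\|_2 .
$$
For an arbitrary bounded $h$, apply this to $h-\E h(\epsilon)-\kappa^{-1}\E(\epsilon h(\epsilon))\psi$. It follows that the inequality holds for all bounded $h$, with a larger $C$. Hence $\Upsilon(\epsilon)\in L^2$.

Since $\tau$ is even and $1/\varphi(c_k\omega)=1+O(c_k^2)$,
$$
-\Upsilon(u)=\int\sum_k\big(1-\cos(c_k\omega u)\big)\tau(\omega)\,d\omega+O(|u|).
$$
The number of $k$ with $1\le|c_k\omega u|<2$ is $N(\omega u)-N(\omega u/2)$. By regular variation, this is at least $cN(u)$ for large $|u|$, uniformly on the support of $\tau$. So $N(u)\le C(1+|u|+|\Upsilon(u)|)$, and (\ref{moment}) holds.

We may now apply (\ref{mix-low}) with $m=n$. Together with (b), it shows that $\sqrt n\,u_n$ is bounded, that is, $\sum_k\rho_k^2<\infty$.

\medskip
{\it {\rm(b)} is equivalent to {\rm(c)}.} If (b) holds, then by the first part of the proof the closure of $\cM$ is the smallest closed family with the DKW property.

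Conversely, let $\Psi_k$ be the distribution function of $\eta_i=\sum_{l<k}c_l\epsilon_{i-l}$, and let $\cM_k$ be the family of location mixtures of $\Psi_k$. Apply Lemma \ref{lem-mart} with $\xi_i=X_i-\eta_i$ along each residue class modulo $k$. This gives $\|\sqrt n\,d(F_n,\cM_k)\|_q\le C_k\sqrt q$ for all $q\ge2$, so each $\cM_k$ has the DKW property. A smallest closed family with this property therefore lies in the closure of every $\cM_k$. Since
$$
\|\Psi_k*\nu-F*\nu\|_\infty\le\|\Psi_k-F\|_\infty\to0,
$$
it lies in the closure of $\cM$. Hence $\cM$ has the DKW property.\qed

\end{document}
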